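\documentclass[11pt, a4paper]{amsart}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{enumerate}
\usepackage[breaklinks]{hyperref}

\renewcommand{\epsilon}{\varepsilon}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Z}{\mathbb{Z}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{rem}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[Exponential freezing time on the circle]
{The Hegselmann-Krause dynamics on the circle can take exponential time to freeze}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
On the real line, the Hegselmann-Krause dynamics of $n$ agents freeze within $O(n^3)$ steps. We show that on a suitable circle, of perimeter $\Theta(n)$, the freezing time can be finite but at least $2^{\Omega(n)}$, even when the confidence bound is a fixed integer and the perimeter and all initial opinions are integers. For rational data we also bound the time of the last change of the influence graph, by a single exponential in the size of the input. Finally, we show that an influence graph can recur, which answers a question of Hegarty, Martinsson and Wedin.
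\end{abstract}

\maketitle

\section{Introduction}\label{sect:intro}

In the bounded confidence model of Hegselmann and Krause \cite{HK} (the HK-model), each of $n$ agents holds a real opinion $x_t(i)$ at time $t = 0, 1, 2, \dots$, and all opinions are revised simultaneously according to
\begin{equation}\label{eq:update}
x_{t+1}(i) = \frac{1}{|\N_t(i)|} \sum_{j \in \N_t(i)} x_t(j), \qquad \N_t(i) = \{ j : |x_t(j) - x_t(i)| \leq r \}.
\end{equation}
We take $r = 1$ unless stated otherwise. The opinions always \emph{freeze}, that is, stop moving, and they do so within $O(n^3)$ steps \cite{BBCN}, \cite{MT}. Wedin and Hegarty \cite{WH} found configurations which need $\Omega(n^2)$ steps, and Ye and Goel \cite{YG} recently raised this to the optimal $\Omega(n^3)$. In Euclidean space of any dimension, $O(n^4)$ steps suffice \cite{M}.

Our subject is the same model on a circle of perimeter $p > 2$. It is convenient to number the agents anti-clockwise and unroll the circle. A configuration then becomes a non-decreasing sequence $(x_t(i))_{i \in \Z}$ with $x_t(i+n) = x_t(i) + p$, and it evolves by (\ref{eq:update}), which preserves both properties. The \emph{influence digraph} $\vec G_t$ has an arc from $i \bmod n$ to $j \bmod n$ whenever $i < j$ and $j \in \N_t(i)$. It determines all the sets $\N_t(i)$. If two consecutive agents are more than one unit apart, we say that the configuration is \emph{cut}. These two agents can then never approach one another across the cut, so the system behaves as $n$ agents on the line and freezes within $O(n^3)$ further steps.

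Hegarty, Martinsson and Wedin \cite{HMW} proved that opinions on the circle always converge, although they need not freeze, and that $\vec G_t$ changes at most $18n^4$ times; see also Charron-Bost, F\"ugger and Nowak \cite{CFN}. They also showed that the time of the last change admits no bound in terms of $n$ alone \cite[Theorem 3.1]{HMW}. In their example one distance increases geometrically to a limit, and $r$ is placed just below that limit. The delay is thus paid for in precision: if the data are rational with denominator $q$, it lasts only $O(\log nq)$ steps. This leaves open the possibility that the circle is no slower than Euclidean space once the digits of the input are counted. As far as we know, no superpolynomial lower bound of this kind has been published for the model (\ref{eq:update}) on the circle.

\begin{definition}\label{defi:F}
The \emph{freezing time of the digraph} is the least $T$ such that $\vec G_t = \vec G_T$ for all $t \geq T$. Let $F(n,q)$ be its supremum over all systems of at most $n$ agents in which the perimeter and the initial opinions are rational numbers with a common denominator not exceeding $q$.
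\end{definition}

Our main result shows that $F(n,q)$ grows exponentially in $n$, already for a constant $q$. The slow configurations moreover fill almost all of a cube whose side does not shrink with $n$.

\begin{theorem}\label{thm:lower}
There are absolute constants $c_0 > 0$ and $q_0 \in \mathbb{N}$ with the following property. For every sufficiently large $n$ there exist a perimeter $p \in q_0^{-1}\Z$, with $p = \Theta(n)$, and a configuration $x^{\circ}$ of at most $n$ agents, such that the following hold for every positive multiple $q$ of $q_0$. Let $\mathcal{B}_q$ be the cube of configurations obtained from $x^{\circ}$ by moving each agent at most $1/q$.
\begin{enumerate}[(i)]
\item From every initial configuration in $\mathcal{B}_q$, the digraph is constant, and there is no cut, for $0 \leq t \leq 2^{c_0 n} \log q$.
\item From every initial configuration in $\mathcal{B}_q$ outside one hyperplane, a cut appears at some later time, and the opinions then freeze. This applies in particular to at least one configuration with all opinions in $q^{-1}\Z$.
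\end{enumerate}
\end{theorem}

Taking $q = q_0$ and multiplying all lengths by $q_0$, we obtain systems with a fixed integer confidence bound, integer perimeter and integer opinions whose freezing time is finite but exponential in $n$. Our second result says that nothing worse than a single exponential can happen, and that the factor $\log q$ is of the right order.

\begin{theorem}\label{thm:upper}
For arbitrary real data, the influence digraph of $n$ agents on a circle of perimeter $p>2$ changes at most $2n^2(n+6)$ times. Moreover, there is an absolute constant $C$ such that $F(n,q) \leq n^{Cn^5} \log q$ for all $n, q \geq 2$.
\end{theorem}

Thus $F(n,q) = \exp(n^{\Theta(1)}) \log q$ for large $n$, uniformly in $q \geq q_0$.

Theorem \ref{thm:lower} is proved in Section \ref{sect:lower}. We use a frozen ring of clusters of bounded size in which four gaps have length exactly one. The ring is perturbed along its second slowest mode of relaxation, which shortens all four gaps. Almost any further perturbation excites the slowest mode, which eventually takes over and pulls a gap open. The time this takes is inversely proportional to the difference of the two decay rates, so the task is to make that difference exponentially small, non-zero and of the correct sign. Integer matrices with extremely close eigenvalues are well known \cite{W}, \cite{ALPS}. Here, however, the matrix must come from an HK-ring and the eigenvalues must be its two leading non-trivial ones. We build the ring from two words of cluster sizes whose frequencies are exponentially close by the pigeonhole principle. A $2$-adic argument guarantees that the frequencies can be taken to be different, and rescaling one of the words decides which mode is the slower. The transfer matrices we use are standard for Jacobi operators \cite{T}. The description of the dynamics by tensions, and the observation that tensions evolve by averaging, are taken from \cite{YG}.

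Theorem \ref{thm:upper} is proved in Section \ref{sect:upper}. We sharpen the energy argument of \cite{HMW} and \cite{CFN}, and bound the wait between successive changes by the classical method of separating roots with the discriminant \cite{Mah}.

In \cite[Section 4]{HMW} it is asked whether the sequence of influence digraphs must be acyclic, meaning that a digraph which has been left is never revisited. In Section \ref{sect:recur} we show that it need not be, and that every finite pattern of repetitions occurs on some circle. Recurring digraphs were previously known when agents have different confidence bounds \cite{HOW}. Section \ref{sect:open} lists some open problems.

\section{Proof of Theorem \ref{thm:lower}}\label{sect:lower}

In this section the index $i$ labels \emph{clusters}, that is, sets of agents with a common opinion. Consider a ring of $K$ clusters with sizes proportional to weights $w_i \in [1, \frac32]$, where $w_{i+K} = w_i$. Put $\sigma_i = w_{i-1} + w_i + w_{i+1}$ and $m_i = w_i \sigma_i$. For any sequence $u : \Z \to \mathbb{R}$, define
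\[
(Pu)(i) = \frac{w_{i-1}u(i-1) + w_i u(i) + w_{i+1}u(i+1)}{\sigma_i}, \qquad \tau_i(u) = w_i w_{i+1} \bigl( u(i+1) - u(i) \bigr).
\]
As long as all gaps between consecutive clusters lie in $(\frac12, 1]$, the HK-update of the cluster positions is $x \mapsto Px$. The \emph{tensions} $\tau_i$ satisfy
\begin{equation}\label{eq:force}
m_i \bigl( (Pu)(i) - u(i) \bigr) = \tau_i(u) - \tau_{i-1}(u).
\end{equation}
On $K$-periodic sequences, $P$ is therefore self-adjoint for $\langle u, v \rangle = \sum_{i=1}^K m_i u(i) v(i)$, and
\begin{equation}\label{eq:dirichlet}
\langle u, (I-P)u \rangle = \sum_{i=1}^K w_i w_{i+1} \bigl( u(i+1) - u(i) \bigr)^2 = \sum_{i=1}^K \frac{\tau_i(u)^2}{w_i w_{i+1}}.
\end{equation}
Let $0 = z_0 < z_1 \leq \dots \leq z_{K-1}$ be the eigenvalues of $I - P$ on this space. They are at most $\frac32$, since $P$ is stochastic with diagonal entries at least $\frac14$. Comparison with the case of equal weights, by the min-max principle, gives
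\begin{equation}\label{eq:minmax}
\frac49 z_j^* \leq z_j \leq \frac94 z_j^*, \qquad \text{where } z_j^* = \frac23 \left( 1 - \cos \frac{2\pi \lceil j/2 \rceil}{K} \right).
\end{equation}

Our first step is to control an arbitrary perturbation, with a constant independent of $K$. This is what will allow bounded precision.

\begin{proposition}\label{prop:error}
There is an absolute constant $C_1$ such that, if $K$ is sufficiently large, then for every $K$-periodic $\xi$ and all $t \geq 0$,
\[
\max_i |\tau_i(P^t \xi)| \leq C_1 (1 - z_1)^t \, \|\xi\|_{\infty}.
\]
\end{proposition}

\begin{proof}
By (\ref{eq:minmax}) we have $z_1 = O(K^{-2})$, so we may assume $z_1 \leq \frac14$. Writing $\tau_i = \tau_i(u)$, we get from (\ref{eq:force}) that
\[
\tau_i(Pu) = \tau_i + \frac{w_i}{\sigma_{i+1}} (\tau_{i+1} - \tau_i) + \frac{w_{i+1}}{\sigma_i} (\tau_{i-1} - \tau_i).
\]
Both $\sigma_i$ and $\sigma_{i+1}$ exceed $w_i + w_{i+1}$, so this is a convex combination of $\tau_{i-1}, \tau_i, \tau_{i+1}$ (cf.\ \cite[Lemma 5.1]{YG}). Hence $|\tau_i(P^t\xi)| \leq \frac92 \|\xi\|_{\infty}$ for all $i$ and $t$. This suffices when $t \leq 1/z_1$, since then $(1 - z_1)^t \geq \frac14$.

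Now let $t > 1/z_1$. The function $z \mapsto z(1-z)^{2t}$ decreases on $[z_1, 1]$. On $[1, \frac32]$ it is at most $\frac32 4^{-t} \leq 2^{-t}/t \leq z_1 (1-z_1)^{2t}$. Its maximum over the spectrum of $I-P$ is thus attained at $z_1$, and
\[
\langle P^t \xi, (I-P) P^t \xi \rangle \leq z_1 (1-z_1)^{2t} \langle \xi, \xi \rangle = O(K^{-1}) (1-z_1)^{2t} \|\xi\|_{\infty}^2.
\]
The claim follows from (\ref{eq:dirichlet}).
\end{proof}

Next we write the equation $Pu = (1-z)u$ in terms of transfer matrices. Put $\mu(v,w) = v(\frac{v}{2} + w)$, so that $m_i = \mu(w_i, w_{i-1}) + \mu(w_i, w_{i+1})$. By (\ref{eq:force}), the equation says precisely that the two expressions
\begin{equation}\label{eq:s}
s(i) := \tau_{i-1}(u) - z \mu(w_i, w_{i-1}) u(i) = \tau_i(u) + z \mu(w_i, w_{i+1}) u(i)
\end{equation}
agree for every $i$. The vector $(u(i+1), s(i+1))^T$ is then obtained from $(u(i), s(i))^T$ by applying $M_{w_i, w_{i+1}}$, where
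\begin{equation}\label{eq:M}
M_{v,w} = \begin{pmatrix} 1 & 0 \\ -z\mu(w,v) & 1 \end{pmatrix}
\begin{pmatrix} 1 & \frac{1}{vw} \\ 0 & 1 \end{pmatrix}
\begin{pmatrix} 1 & 0 \\ -z\mu(v,w) & 1 \end{pmatrix}.
\end{equation}
For a word $V = (v_0, \dots, v_N)$ of weights, define polynomials in $z$ by
\[
M_V = M_{v_{N-1}, v_N} \cdots M_{v_0, v_1} = \begin{pmatrix} a_V & b_V \\ c_V & d_V \end{pmatrix}, \qquad h_V = a_V d_V + b_V c_V.
\]
We drop the subscript when there is no ambiguity. Since $\det M_V = 1$, we have
\begin{equation}\label{eq:h}
h = 2ad - 1 = 2bc + 1.
\end{equation}
Two symmetries can be read off from (\ref{eq:M}). Replacing $V$ by the reversed word $V^{*}$ interchanges $a$ and $d$. Multiplying every letter by $\kappa$ replaces $b, c$ by $\kappa^{-2} b, \kappa^2 c$. In each case the other two entries are unchanged.

From now on $N$ is a large power of two, $\kappa = \frac{11}{9}$, and $\eta = 1/L$, where $L$ is a large odd constant to be fixed below. Call $V$ \emph{admissible} if
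\[
v_0 = 1, \qquad v_1, \dots, v_{N-1} \in \{ 1 + 4\eta, \, 1 + 6\eta \}, \qquad v_N = \kappa.
\]
There are $2^{N-1}$ admissible words. The second step is to show that a single root of $h_V$ almost determines $V$.

\begin{proposition}\label{prop:arith}
If $V$ is admissible then $h_V$ is irreducible over $\mathbb{Q}$ and $h_V(0) = 1$. Any given polynomial equals $h_V$ for at most $O_L(N^3)$ admissible words $V$.
\end{proposition}

\begin{proof}
Let $R$ be the ring of rational numbers with odd denominator. Every letter of $V$ is a unit of $R$, hence congruent to $1$ modulo $2$. Separating the two outermost factors of $M_V$, we write
\begin{equation}\label{eq:X}
M_V = \begin{pmatrix} 1 & 0 \\ -z\mu(v_N, v_{N-1}) & 1 \end{pmatrix} X \begin{pmatrix} 1 & 0 \\ -z\mu(v_0, v_1) & 1 \end{pmatrix}.
\end{equation}
Inside $X$, adjacent lower triangular factors combine into $N-1$ matrices with lower left entries $-z v_i (v_{i-1} + v_i + v_{i+1})$, each congruent to $z$ modulo $2$. So the entries of $X$ lie in $R[z]$ and have degree at most $N-1$. Since right multiplication by a lower unitriangular matrix preserves the second column,
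\[
X_{12} \equiv (Y^N)_{12} \pmod 2, \qquad \text{where } Y = \begin{pmatrix} 1 & 1 \\ 0 & 1 \end{pmatrix} \begin{pmatrix} 1 & 0 \\ z & 1 \end{pmatrix}.
\]
Modulo $2$, squaring a $2 \times 2$ matrix multiplies its upper right entry by the trace, and squares the trace. As $Y_{12} = 1$ and $\operatorname{tr} Y \equiv z$, we obtain $X_{12} \equiv z^{1 + 2 + \dots + N/2} = z^{N-1}$. Now (\ref{eq:X}) gives
\begin{equation}\label{eq:abd}
b = X_{12}, \qquad a = X_{11} - z\mu(v_0, v_1) b, \qquad d = X_{22} - z\mu(v_N, v_{N-1}) b,
\end{equation}
and $2\mu(v,w)$ is a unit of $R$ whenever $v$ and $w$ are. It follows that $2a, 2d, 2h \in R[z]$ and
\[
2a \equiv 2d \equiv z^N, \qquad 2h = (2a)(2d) - 2 \equiv z^{2N} \pmod 2.
\]
These polynomials have degrees $N$, $N$ and $2N$, and each has constant term $2$. All three are therefore irreducible, by Eisenstein's criterion.

Suppose that $h$ is given. By (\ref{eq:h}) we know $ad$ and $bc$. Since $a$ and $d$ are irreducible with constant term $1$, there are at most two possibilities for the pair $(a,d)$. The polynomial $4bc/z = (2h-2)/z$ lies in $R[z]$, has degree $2N-1$, and is congruent to $z^{2N-1}$. By Gauss's lemma its monic irreducible factors lie in $R[z]$, and they reduce to powers of $z$. So each of them has constant term in $2R$. On the other hand, the constant term of $4bc/z$ is
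\[
4\,b(0)\,c'(0) = -4 \left( \sum_{i=0}^{N-1} \frac{1}{v_i v_{i+1}} \right) \left( \sum_{i=0}^{N-1} \bigl( \mu(v_i, v_{i+1}) + \mu(v_{i+1}, v_i) \bigr) \right),
\]
a non-zero rational number of size $O(N^2)$ with denominator $O_L(1)$. If there are $k$ irreducible factors, counted with multiplicity, then $2^k$ divides the numerator, so $2^k = O_L(N^2)$. Since $b$ divides $4bc/z$, this leaves $O_L(N^2)$ possibilities for $b$ up to a scalar. The scalar is fixed by $b(0)$, which takes $O_L(N)$ values. Thus there are $O_L(N^3)$ possibilities for $M_V$.

Finally, $M_V$ and $v_0$ determine $V$. Indeed, for any word of $\ell + 1 \geq 2$ positive letters, $X_{12}$ has degree exactly $\ell - 1$ and $X_{11}$ has degree at most $\ell - 1$. By (\ref{eq:abd}), the ratio of the leading coefficients of $a$ and $b$ is $-\mu(v_0, v_1)$. This gives $v_1$, after which we cancel the factor $M_{v_0, v_1}$ and repeat.
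\end{proof}

We can now describe the ring. Given admissible words $V$ and $W$, let $K = 8N$ and let $(w_0, \dots, w_{4N})$ be the concatenation of
\begin{equation}\label{eq:ring}
V^{*}, \quad V, \quad \kappa W, \quad \kappa W^{*},
\end{equation}
where the last letter of each word is identified with the first letter of the next. Thus $w_0, w_N, w_{2N}, w_{3N}, w_{4N}$ equal $\kappa, 1, \kappa, \kappa^2, \kappa$. Extend the sequence by $w_{-i} = w_i = w_{i+8N}$, so that it is symmetric about both $0$ and $4N$. For large $L$ all weights lie in $[1, \kappa^2] \subset [1, \frac32]$. We call the gap between clusters $i$ and $i+1$, and also the index $i$, \emph{critical} if one of these two clusters has weight $1$. Modulo $8N$, the critical indices are $N-1$, $N$, $-N-1$ and $-N$.

\begin{proposition}\label{prop:modes}
There is an absolute constant $C_2 \geq 1$ such that the following holds for every sufficiently large fixed odd $L$ and every sufficiently large power of two $N$. There are admissible words $V, W$ for which the ring (\ref{eq:ring}) has these properties:
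\begin{enumerate}[(i)]
\item $0 < z_2 - z_1 \leq 2^{-N/2}$;
\item $z_2$ has an eigenvector $\phi$ with $|\tau_i(\phi)| \leq C_2$ for all $i$, and $\tau_i(\phi) \geq \frac12$ for all critical $i$;
\item $z_1$ has an eigenvector $\psi$ with $\tau_N(\psi) = -\tau_{-N-1}(\psi) \neq 0$.
\end{enumerate}
\end{proposition}

\begin{proof}
Substitute $z = \theta^2/(3N^2)$, where $\theta \in \mathbb{C}$ and $|\theta| \leq 2$. In the coordinates $(u/N, s)$, each of the matrices (\ref{eq:M}) with $v, w \in [1, \frac32]$ is $I + O(1/N)$. Each factor of an admissible word, apart from $M_{v_{N-1}, v_N}$, is more precisely
\[
\exp \left( \frac1N \begin{pmatrix} 0 & 1 \\ -\theta^2 & 0 \end{pmatrix} \right) + O\left( \frac{\eta}{N} + \frac{1}{N^2} \right).
\]
Replacing the factors one at a time, we find that
\begin{equation}\label{eq:approx}
\begin{pmatrix} a & b/N \\ Nc & d \end{pmatrix} = \begin{pmatrix} \cos\theta & \theta^{-1}\sin\theta \\ -\theta\sin\theta & \cos\theta \end{pmatrix} + O\left( \eta + \frac1N \right)
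\end{equation}
for every admissible word, with an absolute implied constant. The error term can be made as small as we please by the choice of $L$ and $N$.

In particular $h$ is uniformly close to $\cos 2\theta$, and by Cauchy's estimate its $\theta$-derivative is close to $-2\sin 2\theta$ for $|\theta| \leq 1$. So $h_V$ is strictly decreasing for $\theta \in [\frac12, 1]$ and has exactly one zero there, at $\theta = \frac{\pi}{4} + O(\eta + 1/N)$. Let $\rho(V) \in (0,1)$ be the corresponding value of $z$. By Proposition \ref{prop:arith}, the number $\rho(V)$ determines $h_V$, and hence takes $\Omega_L(2^N/N^3)$ different values. For large $N$ we can therefore choose $V$ and $W$ with
\begin{equation}\label{eq:close}
0 < \rho(W) - \rho(V) \leq 2^{-N/2}.
\end{equation}

In the resulting ring, the transfer matrices from $0$ to $2N$ and from $2N$ to $4N$ are
\[
M_V M_{V^*} = \begin{pmatrix} h_V & \beta_1 \\ -\gamma_1 & h_V \end{pmatrix}, \qquad
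M_{\kappa W^*} M_{\kappa W} = \begin{pmatrix} h_W & \beta_2 \\ -\gamma_2 & h_W \end{pmatrix},
\]
where
\[
\beta_1 = 2a_V b_V, \quad \gamma_1 = -2c_V d_V, \quad \beta_2 = 2\kappa^{-2} b_W d_W, \quad \gamma_2 = -2\kappa^2 a_W c_W.
\]
By (\ref{eq:approx}), these four quantities are positive for $z \in [\rho(V), \rho(W)]$, and both $\beta_1/\beta_2$ and $\gamma_2/\gamma_1$ are close to $\kappa^2$. Thus on this interval
\begin{equation}\label{eq:mismatch}
\beta_1 > \beta_2 > 0, \qquad \gamma_2 > \gamma_1 > 0.
\end{equation}
The transfer matrix $H$ from $0$ to $4N$ satisfies
\[
H_{12} = \beta_1 h_W + \beta_2 h_V, \qquad -H_{21} = \gamma_1 h_W + \gamma_2 h_V.
\]
At $\rho(V)$ we have $h_V = 0 < h_W$, and at $\rho(W)$ we have $h_V < 0 = h_W$. At some intermediate point $\zeta$ we therefore have $h_W = -h_V > 0$. By (\ref{eq:mismatch}), the function $-H_{21}$ is positive at $\rho(V)$ and negative at $\zeta$, while $H_{12}$ is positive at $\zeta$ and negative at $\rho(W)$. So there are $z', z''$ with
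\begin{equation}\label{eq:order}
\rho(V) < z' < \zeta < z'' < \rho(W), \qquad H_{21}(z') = 0, \qquad H_{12}(z'') = 0.
\end{equation}

Let $\psi$ solve $P\psi = (1-z')\psi$ with $(\psi(0), s(0)) = (1,0)$. Then $s(4N) = 0$ as well. By (\ref{eq:s}) and the symmetry of the weights, $\psi$ is even about both $0$ and $4N$, and hence $8N$-periodic. Likewise, let $\phi$ solve $P\phi = (1-z'')\phi$ with $(\phi(0), s(0)) = (0,1)$. Then $\phi(4N) = 0$, so $\phi$ is odd about both $0$ and $4N$, and is again $8N$-periodic. Thus $z'$ and $z''$ are positive eigenvalues of $I - P$. Both equal $(1 + O(\eta + 1/N)) \frac{\pi^2}{48N^2}$, whereas $z_3 \geq (1 - o(1)) \frac{\pi^2}{27N^2}$ by (\ref{eq:minmax}). Hence $z' = z_1$ and $z'' = z_2$, and (i) follows from (\ref{eq:close}) and (\ref{eq:order}).

For the solution $\phi$, the vectors $(\phi(i)/N, s(i))$ are bounded by an absolute constant, since they arise from $(0,1)$ by at most $8N$ factors of the form $I + O(1/N)$. By (\ref{eq:s}), both $\tau_{i-1}(\phi)$ and $\tau_i(\phi)$ equal $s(i) + O(1/N)$, so they too are bounded. Applying $M_{V^*}$ gives $s(N) = a_V$, which is close to $\cos \frac{\pi}{4} > \frac12$. Since $\phi$ is odd, $\tau_{-i-1}(\phi) = \tau_i(\phi)$, and (ii) follows.

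For the solution $\psi$ we have $(\psi(N), s(N)) = (d_V, c_V)$, where $c_V < 0 < d_V$ by (\ref{eq:approx}). Hence $\tau_N(\psi) < 0$ by (\ref{eq:s}). Since $\psi$ is even, $\tau_{-i-1}(\psi) = -\tau_i(\psi)$, which proves (iii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Fix a large odd $L$. Let $N$ be the largest power of two with $968LN \leq n$, and take the ring of Proposition \ref{prop:modes}. Cluster $i$ is given $81Lw_i$ agents. This is an integer not exceeding $121L$, so there are at most $n$ agents in all.

Let $v_1$ be the letter following $v_0 = 1$ in $V$, and define
\[
\bar x(0) = 0, \qquad \bar x(i+1) - \bar x(i) = \frac{v_1}{w_i w_{i+1}}, \qquad p = \bar x(8N).
\]
All tensions of $\bar x$ are equal, so $P\bar x = \bar x$ by (\ref{eq:force}). The critical gaps of $\bar x$ have length exactly $1$. For every other $i$ we have
\[
1 + 8\eta \leq w_i w_{i+1} \leq \kappa^3 (1 + 6\eta) < 1.9,
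\]
so the other gaps lie in $[\frac12 + \eta, \, 1 - \eta]$. In particular $p = \Theta(n)$. The gaps belong to a finite set of rational numbers which does not depend on $N$. Put $\epsilon = \eta/(2C_2)$, and let $q_0$ be a common denominator of this set, so large that
\begin{equation}\label{eq:q0}
q_0 > \max \left\{ \frac{8}{\epsilon}, \, \frac{2C_1}{\eta}, \, \left( \frac{2C_1}{\epsilon} \right)^2 \right\}.
\end{equation}
Then $p \in q_0^{-1}\Z$. Let $x^{\circ}$ be the configuration with cluster positions $\bar x - \epsilon\phi$. By Proposition \ref{prop:modes}(ii), all its gaps lie in $[\frac12 + \frac{\epsilon}{4}, \, 1 - \frac{\epsilon}{4}]$.

Start from any configuration in $\mathcal{B}_q$, and let $\xi(i)$ be the mean displacement from $x^{\circ}$ of the agents of cluster $i$. Then $\|\xi\|_{\infty} \leq 1/q$. Write $\lambda_j = 1 - z_j$ and
\begin{equation}\label{eq:y}
y_t = P^t (\bar x - \epsilon\phi + \xi) = \bar x - \epsilon \lambda_2^t \phi + P^t \xi.
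\end{equation}
As $2/q < \epsilon/4$, each agent initially sees exactly the members of its own cluster and of the two adjacent ones. So at time $1$ the clusters are reassembled, at the positions $y_1$. They then follow $y_t$ up to and including the first time at which a gap leaves $(\frac12, 1]$.

The $i$th gap of $y_t$ exceeds that of $\bar x$ by
\begin{equation}\label{eq:excess}
e_t(i) = \frac{-\epsilon \lambda_2^t \, \tau_i(\phi) + \tau_i(P^t\xi)}{w_i w_{i+1}}.
\end{equation}
By Proposition \ref{prop:error} and (\ref{eq:q0}), we have $|e_t(i)| \leq \frac{\eta}{2} + \frac{C_1}{q} < \eta$ for all $i$ and $t$. Hence the digraph first changes exactly when $e_t(i)$ first becomes positive for a critical $i$, and that change is a cut.

For critical $i$, the numerator in (\ref{eq:excess}) is at most $-\frac{\epsilon}{2} \lambda_2^t + \frac{C_1}{q} \lambda_1^t$. By (\ref{eq:q0}), this is negative whenever $(\lambda_1/\lambda_2)^t \leq \sqrt q$. Since
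\[
\log \frac{\lambda_1}{\lambda_2} \leq \frac{z_2 - z_1}{\lambda_2} \leq 2^{1 - N/2},
\]
nothing changes while $t \leq 2^{N/2 - 2} \log q$. As $N > n/(1936L)$, this proves (i).

For (ii), note that constant sequences have zero tension, that $\lambda_1$ is a simple eigenvalue of $P$, and that the remaining eigenvalues lie in $[-\frac12, \lambda_2]$. Therefore
\[
\lim_{t \to \infty} \lambda_1^{-t} e_t(i) = \frac{\langle \xi, \psi \rangle}{\langle \psi, \psi \rangle} \cdot \frac{\tau_i(\psi)}{w_i w_{i+1}}.
\]
Outside the hyperplane $\langle \xi, \psi \rangle = 0$, Proposition \ref{prop:modes}(iii) shows that this limit is positive for one of the critical indices $N$ and $-N-1$. So a cut does appear, and the opinions freeze within $O(n^3)$ further steps. Finally, each agent has at least two positions in $q^{-1}\Z$ available within $\mathcal{B}_q$, so no hyperplane contains all such configurations.
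\end{proof}

\begin{rem}\label{rem:kappa}
The factor $\kappa$ in (\ref{eq:ring}) serves two purposes. It yields (\ref{eq:mismatch}), which separates the two eigenvalues and puts them in the required order. It also removes all critical gaps from the half of the ring built from $W$. This matters because a perturbation preserves the sum of the gaps: the mode which compresses one half of the ring has to stretch the other.
\end{rem}

\section{Proof of Theorem \ref{thm:upper}}\label{sect:upper}

We return to labelling individual agents. The proof of the first proposition follows the strategy of \cite{HMW} and \cite{CFN}. We gain a factor of $n$ by keeping all the terms in the energy inequality, versions of which appear in \cite{RMF}, \cite{BBCN} and \cite{M}, and by using the fact that in one dimension a neighbourhood is a union of two cliques.

\begin{proposition}\label{prop:changes}
There are at most $2n^2(n+6)$ times $t$ with $\vec G_t \neq \vec G_{t+1}$.
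\end{proposition}

\begin{proof}
Put $\Delta_t(i) = x_{t+1}(i) - x_t(i)$, which is $n$-periodic in $i$, and
\[
E_t = n^2 - \sum_{i=1}^n \sum_{j \in \Z} \max \bigl\{ 0, \, 1 - (x_t(j) - x_t(i))^2 \bigr\}, \qquad D_t = \sum_{i=1}^n \sum_{j \in \N_t(i)} \bigl( \Delta_t(i) + \Delta_t(j) \bigr)^2.
\]
Each $\N_t(i)$ is an interval of at most $n$ integers, so $0 \leq E_t \leq n^2$. Using the symmetry of the neighbour relation and $\sum_{j \in \N_t(i)} (x_t(j) - x_t(i)) = |\N_t(i)| \Delta_t(i)$, we get
\begin{align*}
E_t - E_{t+1} &\geq \sum_{i=1}^n \sum_{j \in \N_t(i)} \Bigl( (x_t(j) - x_t(i))^2 - (x_{t+1}(j) - x_{t+1}(i))^2 \Bigr) \\
&= \sum_{i=1}^n \sum_{j \in \N_t(i)} \Bigl( 4\Delta_t(i)^2 - (\Delta_t(j) - \Delta_t(i))^2 \Bigr) = D_t.
\end{align*}
Hence $\sum_t D_t \leq n^2$.

If $S$ is a set of mutual neighbours at time $t$, then the terms of $D_t$ coming from $S \times S$ show that $2|S| \sum_{j \in S} \Delta_t(j)^2 \leq D_t$. The sets $\{ j \in \N_t(i) : j \leq i \}$ and $\{ j \in \N_t(i) : j \geq i \}$ are of this kind. Both contain $i$, and one has at least $|\N_t(i)|/2$ elements. Together with the Cauchy-Schwarz inequality and the diagonal terms of $D_t$, this gives
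\begin{equation}\label{eq:three}
\sum_{j \in \N_t(i)} |\Delta_t(j)| \leq \sqrt{2D_t}, \qquad |\N_t(i)| \, |\Delta_t(i)| \leq \sqrt{nD_t}, \qquad 2|\Delta_t(i)| \leq \sqrt{D_t}.
\end{equation}

Suppose $\vec G_t \neq \vec G_{t+1}$. For every $i$, the update rule implies
\begin{equation}\label{eq:jump}
|\N_{t+1}(i)| \Delta_{t+1}(i) - \sum_{j \in \N_t(i)} \Delta_t(j) = \sum_{j \text{ gained}} \bigl( x_{t+1}(j) - x_{t+1}(i) \bigr) + \sum_{j \text{ lost}} \bigl( x_{t+1}(i) - x_{t+1}(j) \bigr),
\end{equation}
where the sums on the right run over the neighbours which $i$ gains and loses in this step.

Assume first that some agent gains a neighbour on the right, and among such agents choose $i$ with $\Delta_t(i)$ maximal. It gains no neighbour $j$ on the left, since $j$ would then gain a neighbour on the right and have $\Delta_t(j) > \Delta_t(i)$. It loses none on the right, since neighbourhoods are intervals. If instead no neighbours are gained at all, then some agent loses a neighbour on the left, and among such agents we choose $i$ with $\Delta_t(i)$ maximal. It loses no neighbour $j$ on the right, since $j$ would then lose a neighbour on the left and have $\Delta_t(j) > \Delta_t(i)$.

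In both cases every term on the right of (\ref{eq:jump}) is non-negative, and one is at least $1 - 2\max_j |\Delta_t(j)|$. By (\ref{eq:three}),
\[
1 \leq (1 + \sqrt2) \sqrt{D_t} + \sqrt{nD_{t+1}} \leq \sqrt{(n+6)(D_t + D_{t+1})}.
\]
Since $\sum_t (D_t + D_{t+1}) \leq 2n^2$, the proposition follows.
\end{proof}

It remains to bound the wait from one change to the next.

\begin{proposition}\label{prop:wait}
Let $2 < p \leq n$ and $q \geq 2$, and suppose that $p$ and the initial opinions have a common denominator at most $q$. If the digraph changes at some time after $s$, then the least $s' > s$ with $\vec G_{s'} \neq \vec G_s$ satisfies
\[
s' + \log q \leq n^{O(n^2)} (s + \log q).
\]
\end{proposition}

\begin{proof}
Let $y_0 = x_s, \, y_1, y_2, \dots$ be the trajectory obtained by averaging over the fixed sets $\N_s(i)$ for ever, so that $y_k = x_{s+k}$ for $k \leq s' - s$. On the coordinates $1, \dots, n$ the update has the form $y \mapsto B^{-1}(Ay + p\,\omega)$. Here $A$ is the symmetric adjacency matrix of the underlying graph, with ones on the diagonal, $B$ is the diagonal matrix of its row sums, and $\omega \in \Z^n$ accounts for the edges which pass between one period and the next. Each such edge contributes opposite amounts to $\omega$ at its two ends. So $\omega$ sums to zero on every connected component, and therefore lies in the range of the Laplacian $B - A$. In other words, the update has a fixed point. Moreover, $B^{-1}A$ is diagonalisable, with real eigenvalues in $[-1,1]$, one of which is $1$.

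The digraph of $y_k$ is determined by the signs of the numbers $f(k) = y_k(j) - y_k(i) - 1$, for $i < j < i+n$. Fix such a pair and $e \in \{1, 2\}$. By the above,
\begin{equation}\label{eq:g}
g(k) := f(2k+e) = \sum_{\nu \in \Lambda} \alpha_{\nu} \nu^k \qquad (k \geq 0),
\end{equation}
where $\Lambda \subset (0,1]$ is the set of squares of the non-zero eigenvalues. Put $m = |\Lambda| \leq n$.

The product $\det(XB - A) \det(XB + A)$ is an integer polynomial in $X^2$ with leading coefficient $(\det B)^2 \leq n^{2n}$. By Gauss's lemma, $\ell \prod_{\nu \in \Lambda} (X - \nu) \in \Z[X]$ for some positive integer $\ell \leq n^{2n}$. The discriminant of this polynomial is a non-zero integer, so
\begin{equation}\label{eq:sep}
\prod_{\nu' < \nu} (\nu - \nu') \geq \ell^{1-m} \geq \delta := n^{-2n^2},
\end{equation}
where the product is over all pairs from $\Lambda$. All factors are at most $1$, so every subproduct is also at least $\delta$.

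For $\nu \in \Lambda$ write $\prod_{\nu' \neq \nu} (X - \nu') = \sum_{k<m} \pi_{\nu,k} X^k$. Then (\ref{eq:g}) gives
\[
\Gamma_{\nu} := \sum_{k<m} \pi_{\nu,k} \, g(k) = \alpha_{\nu} \prod_{\nu' \neq \nu} (\nu - \nu').
\]
Since $B^{-1}A$ is stochastic, no coordinate of $y_k$ moves by more than $1$ in a step. Hence $g(0), \dots, g(m-1)$ are at most $6n$ in absolute value. They are rational, with a common denominator $Q \leq q \, (n!)^{s+2n}$. Each $\ell\nu$ is an algebraic integer. So the numbers $Q\ell^n \Gamma_{\nu}$ are algebraic integers, which are permuted by Galois conjugation and bounded in absolute value by $H := 6n(2\ell)^n Q$. Taking norms, we see that those which are non-zero have absolute value at least $H^{1-n}$. With (\ref{eq:sep}), this shows that $|\alpha_{\nu'}| \leq \delta^{-1} H^n |\alpha_{\nu}|$ for all $\nu'$, whenever $\alpha_{\nu} \neq 0$.

If $g$ is not identically zero, let $\nu$ be maximal with $\alpha_{\nu} \neq 0$. Every smaller $\nu' \in \Lambda$ has $\nu'/\nu \leq 1 - \delta$. Therefore $g(k)$ has the sign of $\alpha_{\nu}$ for all
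\[
k \geq k_0 := \bigl\lceil \delta^{-1} \log (n \delta^{-1} H^n) \bigr\rceil.
\]
Thus the signs of all the sequences $f$ are $2$-periodic from $2k_0 + 1$ onwards, and so $s' \leq s + 2k_0 + 2$. Since $\log H = O(\log q + (s+n) n \log n)$, the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
The first assertion is Proposition \ref{prop:changes}. If $p$ exceeds the number of agents, then the configuration is cut from the start and freezes within $O(n^3)$ steps. Otherwise we apply Proposition \ref{prop:wait} once for each of the $O(n^3)$ changes, beginning with $s = 0$.
\end{proof}

\section{Influence graphs which recur}\label{sect:recur}

We now answer the question on acyclicity from \cite{HMW}. The sequence $1, 2, 1$ in the following theorem already gives a counterexample.

\begin{theorem}\label{thm:recur}
For every finite sequence $\alpha_0, \dots, \alpha_T$ of symbols from $\{1, \dots, k\}$, there are a perimeter and an initial configuration of finitely many agents such that, for $0 \leq s, t \leq T$,
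\[
\vec G_s = \vec G_t \iff \alpha_s = \alpha_t.
\]
\end{theorem}

\begin{proof}
Let $K = k(2T+4)$ and $p = \frac56 K$. Place $K$ clusters at the reference positions $\frac56 i$, with $2M$ agents for even $i$ and $3M$ agents for odd $i$. For $j = 1, \dots, k$, put $i_j = j(2T+4)$ and add a pair of single agents at the reference positions $\frac56 i_j \pm \frac12$. The members of a pair are at distance $1$, and every other distance differs from $1$ by at least $\frac16$. So, while each agent is less than $\frac{1}{12}$ from its reference position, the digraph is determined by which of the $k$ pairs are joined. Apart from its partner, a single agent sees just the cluster on either side of it.

Displace the clusters initially by a $K$-periodic sequence $u_0$ with $\|u_0\|_{\infty} < \frac{1}{12}$, and consider first the limiting system $M = \infty$, in which the single agents have no weight. The displacements of the clusters are $u_t = P^t u_0$, where $P$ is the averaging operator of Section \ref{sect:lower} with weights alternately $1$ and $\frac32$. At time $t+1$ the $j$th pair has displacements $\frac25 u_t(i_j) + \frac35 u_t(i_j \pm 1)$. Thus no displacement ever exceeds $\|u_0\|_{\infty}$, and the distance within the $j$th pair at time $t+1$ is
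\begin{equation}\label{eq:pair}
1 + \tfrac35 \bigl( u_t(i_j + 1) - u_t(i_j - 1) \bigr).
\end{equation}
For $t \leq T$, this depends only on the values $u_0(i)$ with $|i - i_j| \leq t+1$, and $u_0(i_j + t + 1)$ enters with a positive coefficient. The windows $|i - i_j| \leq T+1$ are disjoint modulo $K$. We may therefore choose $u_0(i_j + 1), \dots, u_0(i_j + T + 1)$ in turn, leaving all other values zero, so that (\ref{eq:pair}) is less than $1$ if $\alpha_t = j$ and greater than $1$ otherwise. Multiplying $u_0$ by a small positive number preserves these inequalities and ensures that $\|u_0\|_{\infty} < \frac{1}{12}$.

Now let $M$ be finite. By induction on $t \leq T+1$, the positions at time $t$ tend to those of the limiting system as $M \to \infty$, whichever pairs are joined. All the relevant inequalities are strict. So, for large $M$ and $0 \leq t \leq T$, pair number $\alpha_t$ is the only one joined at time $t+1$. The configuration at time $1$ is the required initial configuration.
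\end{proof}

\section{Open Problems}\label{sect:open}

Our bounds place $\log F(n, q_0)$ between $\Omega(n)$ and $O(n^5 \log n)$. The lower bound uses a single long wait, and by Proposition \ref{prop:wait} the first wait can be no longer than $n^{O(n^2)} \log q$. We do not know whether successive waits can multiply, as the proof of Theorem \ref{thm:upper} allows.

In Theorem \ref{thm:lower} the perimeter grows with $n$, and it is chosen so that some gaps of a frozen ring equal the confidence bound exactly. Is there a fixed rational perimeter for which the freezing time of the digraph is superpolynomial in $n$ and $\log q$? One would need rings in which each cluster sees many others, and it seems hard to arrange the exact equality for these.

Finally, the chain in \cite{YG} changes its influence graph $\Omega(n)$ times, while Proposition \ref{prop:changes} permits $O(n^3)$ changes. It would be interesting to know the true order, and also how often a single digraph can recur in a system of $n$ agents.

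\end{document}
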